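# Preconditioned Proximal Barzilai–Borwein Methods for Multiobjective Composite Optimization: Short Proofs of Global, Linear and Superlinear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Yang recently proposed an inexact subspace preconditioned proximal Barzilai–Borwein method for multiobjective composite optimization. Their main result is that the accumulation points of the method are Pareto critical without convexity of the smooth terms, and that convergence is linear under an error bound. We give a short, self-contained proof with the same hypotheses and the same contraction factor. One comparison of model values shows that every objective decreases by a fixed fraction of the computed full-space model decrease, and both conclusions follow from this estimate. The proof uses no optimality conditions, no exact search direction and no continuity of the nonsmooth terms. We also shorten the proof of local superlinear convergence for the full-space method.

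**Keywords** Multiobjective optimization · Subspace method · Inexact solution · Convergence analysis

**Mathematics Subject Classification** 90C29 · 90C30

## 1 Introduction

This paper is concerned with the multiobjective composite problem

$$
\min_{x\in\mathbb R^n}F(x),\qquad F_i(x):=f_i(x)+g_i(Ax),\quad i=1,\dots,m. \tag{MCOP}
$$

Here $A$ is a matrix, each $f_i:\mathbb R^n\to\mathbb R$ is continuously differentiable, and each $g_i$ is proper, convex and lower semicontinuous, possibly with the value $+\infty$. The model covers structured regularization and convex constraints.

Descent methods in the tradition of Fliege and Svaiter [10] decrease all objectives at every iteration. Tanabe et al. [12] introduced a proximal gradient method of this kind and later obtained its convergence rates [13]. Chen et al. [2] gave each objective its own Barzilai–Borwein scaling. Fan et al. [9] studied absolute and relative errors in the subproblems of convex problems.

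To use curvature without evaluating expensive metric proximal mappings, Chen and Yang [5] extended their single-objective subspace method [4] to (MCOP). Their algorithm computes an inexact preconditioned direction, refines it inexactly in a two-dimensional subspace, and performs an Armijo search. Their main result is its global and linear convergence [5, Theorems 5.1 and 5.2]. We know of no other proof of this result. The length of theirs has two sources.

- First, the quadratic terms are separated from the models by three applications of an optimality lemma [5, Lemma 2.3]. Two sufficient descent conditions are then derived one after the other [5, Proposition 5.2].
- Second, criticality is reached through search directions. The inexact directions are shown to vanish, and this is transferred to the exact directions [5, Proposition 5.1(iii), (iv)]. The last step is referred to [2, Lemma 3.2], which passes to a third, unscaled direction and invokes its continuity [12]. Both transfers appeal to continuity of the $g_i$.

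We avoid both by working with the values of the regularized models throughout. Our contributions are the following.

(i) We replace the two descent conditions and the optimality lemma by one inequality, obtained from a single trial point (Proposition 4.1).

(ii) We deduce global convergence by testing the model at a fixed point (Theorem 4.1). The exact subproblem never appears, and lower semicontinuity of the $g_i$ suffices. The linear rate follows with the constant of [5] (Theorem 4.2).

(iii) We derive the superlinear convergence result [5, Theorem 3.1] from one strong convexity inequality (Theorem 3.1).

Several ingredients come from earlier work. Midpoint convexity and a trial point along the first direction already occur in [5, Proposition 5.2]. The latter is the Cauchy point device of trust-region methods [6], and subspace directions for smooth multiobjective problems were studied in [3]. Measuring progress by a regularized model value follows Bonettini et al. [1] and Lee and Wright [11], and the backtracking estimate is standard [15]. Our criticality argument adapts the lower semicontinuity of the merit function of Tanabe et al. [13, 14]. The passage from descent to a linear rate is that of [13, Theorem 5.4]. The residual argument behind (iii) goes back to Dennis and Moré [7]; see also Dontchev [8].

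Section 2 fixes the notation and recalls the algorithms. Section 3 treats the full-space method. Section 4, which is independent of Section 3, proves the main result. Section 5 concludes.

## 2 Preliminaries and Related Algorithms

### 2.1 Notations and definitions

Let $[m]:=\{1,\dots,m\}$, let $\Delta_m$ be the unit simplex of $\mathbb R^m$, and put $\|d\|_P^2:=\langle d,Pd\rangle$. The symbol $\preceq$ denotes the componentwise order on vectors and the semidefinite order on symmetric matrices. For $\beta\in\mathbb R^m_+$ we write $f_\beta:=\sum_i\beta_if_i$, and likewise $g_\beta$ and $F_\beta$.

For $x\in\operatorname{dom}F:=\bigcap_i\operatorname{dom}F_i$, define

$$
h_i(x;d):=\langle\nabla f_i(x),d\rangle+g_i(Ax+Ad)-g_i(Ax).
$$

This function is convex in $d$ and vanishes at $d=0$. Hence

$$
h_i(x;td)\le t\,h_i(x;d),\qquad 0<t\le1. \tag{1}
$$

The directional derivative of $F_i$ is $F_i'(x;d)=\lim_{t\downarrow0}h_i(x;td)/t\in[-\infty,+\infty]$.

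**Definition 2.1.** A point $x\in\operatorname{dom}F$ is *Pareto critical* if no $d\in\mathbb R^n$ satisfies $F_i'(x;d)<0$ for all $i\in[m]$.

**Definition 2.2.** Let $L_i,\mu_i>0$. We call $f_i$ *$L_i$-smooth* if

$$
f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\le\frac{L_i}{2}\|y-x\|^2\quad\text{for all }x,y.
$$

We call it *$\mu_i$-strongly convex* if the left-hand side is always at least $\frac{\mu_i}{2}\|y-x\|^2$.

### 2.2 Preconditioned proximal Barzilai–Borwein method

Given $x^k\in\operatorname{dom}F$, positive scalings $\alpha_i^k$ and a positive definite matrix $B_k$, the full-space method [5, Algorithm 1] takes

$$
d^k=\operatorname*{argmin}_{d\in\mathbb R^n}\Big\{\sum_{i\in[m]}\beta_i^kh_i(x^k;d)+\frac12\|d\|_{B_k}^2\Big\},\qquad x^{k+1}=x^k+t_kd^k. \tag{2}
$$

Here $\beta_i^k:=\lambda_i^k/\alpha_i^k$, where $\lambda^k\in\Delta_m$ solves a dual subproblem. We shall use only that $\beta^k\in\mathbb R^m_+$.

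### 2.3 Inexact subspace method

We state [5, Algorithm 2] with the scalings, the curvature estimates and the second direction left free.

**Algorithm 1.** Choose $x^0\in\operatorname{dom}F$, $\epsilon,\delta\in[0,1)$ and $\sigma,\gamma\in(0,1)$. Choose constants $0<c_1\le c_2$, $0<c_3\le c_4$ and $0<\alpha_{\min}\le\alpha_{\max}$. For $k=0,1,\dots$, write $h_i:=h_i(x^k;\cdot)$ and perform the following steps.

*Step 1 (full-space direction).* Take $c_3I\preceq P_k\preceq c_4I$ and $\tilde\alpha^k\in[\alpha_{\min},\alpha_{\max}]^m$. Find $\tilde\lambda^k\in\Delta_m$ such that, with $\varphi_k:=\sum_i\tilde\lambda_i^kh_i/\tilde\alpha_i^k$, the minimizer $v_k$ in

$$
\theta_k:=\min_{v\in\mathbb R^n}\Big\{\varphi_k(v)+\frac12\|v\|_{P_k}^2\Big\} \tag{3}
$$

satisfies

$$
\frac{h_i(v_k)}{\tilde\alpha_i^k}\le(1-\epsilon)\varphi_k(v_k),\qquad i\in[m]. \tag{4}
$$

If $v_k=0$, stop.

*Step 2 (subspace direction).* If $k=0$, set $d_0:=v_0$. Otherwise take $\tilde u_k\in\mathbb R^n$, $\alpha^k\in[\alpha_{\min},\alpha_{\max}]^m$ and $q_k,q_k'\in[c_1,c_2]$. Find $\lambda^k\in\Delta_m$ such that, with $\psi_k:=\sum_i\lambda_i^kh_i/\alpha_i^k$, the minimizer $(p_k,w_k)$ of

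$$
\Psi_k(p,w):=\psi_k(p)+\psi_k(w)+\frac{q_k}{2}\|p\|^2+\frac{q_k'}{2}\|w\|^2
$$

over $p\in\mathbb Rv_k$, $w\in\mathbb R\tilde u_k$ satisfies

$$
\frac{h_i(p_k)+h_i(w_k)}{\alpha_i^k}\le(1-\delta)\big(\psi_k(p_k)+\psi_k(w_k)\big),\qquad i\in[m], \tag{5}
$$

and set $d_k:=(p_k+w_k)/2$.

*Step 3 (line search).* Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that

$$
F_i(x^k+td_k)-F_i(x^k)\le\sigma t\,h_i(d_k),\qquad i\in[m], \tag{6}
$$

and set $x^{k+1}:=x^k+t_kd_k$.

**Remark 2.1.** In [5], the scalings and curvature estimates are truncated to the intervals above, and $\tilde u_k$ is a conjugated historical direction. Thus every run of [5, Algorithm 2] is a run of Algorithm 1. In the notation of that paper,

$$
v_k=v_{k,\epsilon},\qquad p_k=z_1v_{k,\epsilon},\qquad w_k=z_2\tilde u_{k,\epsilon},\qquad\theta_k=\theta_\epsilon(x^k),
$$

and (4) and (5) are its conditions (46) and (54). These two tests force all $h_i$ to be finite at $v_k$, $p_k$ and $w_k$. The same is true at every trial point used below, so the proofs do not depend on the convention for $0\cdot\infty$.

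## 3 Local superlinear convergence of the full-space method

**Theorem 3.1.** *Let the $f_i$ be twice continuously differentiable, let $\{x^k\}$ satisfy (2), and put $s_k:=x^{k+1}-x^k$. Suppose that*

- *(a) $x^k\to x^*$ and $F(x^*)\preceq F(x^k)$ for all $k$;*
- *(b) $t_k=1$ for all large $k$;*
- *(c) $\{\beta^k\}$ is bounded;*
- *(d) $\nabla^2f_{\beta^k}(x^*)\succeq2\mu I$ for some $\mu>0$ and all large $k$;*
- *(e) $\|(B_k-\nabla^2f_{\beta^k}(x^k))s_k\|=o(\|s_k\|)$.*

*Then $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.*

*Proof.* By (c), the Hessians $\nabla^2f_{\beta^k}$ are equicontinuous at $x^*$. By (d), there is therefore a fixed ball around $x^*$ on which $f_{\beta^k}$ is $\mu$-strongly convex for all large $k$. Equicontinuity and (e) also give

$$
e_k:=\nabla f_{\beta^k}(x^{k+1})-\nabla f_{\beta^k}(x^k)-B_ks_k=\int_0^1\big(\nabla^2f_{\beta^k}(x^k+ts_k)-B_k\big)s_k\,dt=o(\|s_k\|).
$$

For large $k$, (2) and (b) show that $-\nabla f_{\beta^k}(x^k)-B_ks_k$ is a subgradient of $g_{\beta^k}\circ A$ at $x^{k+1}$. Add the subgradient inequality to the strong convexity inequality at $x^{k+1}$. With (a), this yields

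$$
0\ge F_{\beta^k}(x^*)-F_{\beta^k}(x^{k+1})\ge\langle e_k,x^*-x^{k+1}\rangle+\frac\mu2\|x^{k+1}-x^*\|^2.
$$

Hence $\|x^{k+1}-x^*\|\le2\|e_k\|/\mu=o(\|x^{k+1}-x^*\|+\|x^k-x^*\|)$. Absorbing the first term on the right into the left-hand side proves the claim. ∎

**Remark 3.1.** The hypotheses of [5, Theorem 3.1] imply (a)–(e). Twice continuous differentiability is also used there, in the first line of the proof.

## 4 Global and linear convergence of the inexact subspace method

Put

$$
a:=(1-\delta)\alpha_{\min},\qquad b:=(1-\epsilon)\frac{\alpha_{\min}}{\alpha_{\max}},\qquad\tau:=\min\Big\{\frac{bc_3}{c_2},1\Big\}.
$$

Taking $v=0$ in (3) shows that $\varphi_k(v_k)\le\theta_k\le0$.

### 4.1 Sufficient descent condition

The next inequality controls both the decrease predicted by $d_k$ and the length of $d_k$. The factor $r_k$ serves only to include the first iteration, which has no subspace step.

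**Proposition 4.1.** *Let $r_0:=\tau$ and $r_k:=1$ for $k\ge1$. Every direction $d_k$ of Algorithm 1 satisfies*

$$
h_i(d_k)\le\frac a2\Big(\frac{b\tau}{r_k}\theta_k-r_kc_1\|d_k\|^2\Big),\qquad i\in[m]. \tag{7}
$$

*Proof.* From (4) and from $\tau c_2I\preceq bP_k$, respectively,

$$
h_i(v_k)\le(1-\epsilon)\alpha_{\min}\varphi_k(v_k),\qquad b\varphi_k(v_k)+\frac{\tau c_2}{2}\|v_k\|^2\le b\theta_k. \tag{8}
$$

Let $k\ge1$. The first inequality in (8) gives $\psi_k(v_k)\le b\varphi_k(v_k)$. We compare $(p_k,w_k)$ with the trial point $(\tau v_k,0)$:

$$
\begin{aligned}
\frac{2h_i(d_k)}{(1-\delta)\alpha_i^k}+c_1\|d_k\|^2
&\le\frac{h_i(p_k)+h_i(w_k)}{(1-\delta)\alpha_i^k}+\frac{c_1}{2}\big(\|p_k\|^2+\|w_k\|^2\big)&&\text{by convexity}\\
&\le\Psi_k(p_k,w_k)\le\Psi_k(\tau v_k,0)&&\text{by (5) and minimality}\\
&\le\tau\Big(b\varphi_k(v_k)+\frac{\tau c_2}{2}\|v_k\|^2\Big)\le b\tau\theta_k&&\text{by (1) and (8).}
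\end{aligned}
$$

Since $\theta_k\le0$ and $(1-\delta)\alpha_i^k\ge a$, this implies (7).

For $k=0$ we have $d_0=v_0$. As $ab\le(1-\epsilon)\alpha_{\min}$, (8) gives

$$
h_i(d_0)\le ab\,\varphi_0(v_0)\le a\Big(b\theta_0-\frac{\tau c_2}{2}\|d_0\|^2\Big)\le\frac a2\big(b\theta_0-\tau c_1\|d_0\|^2\big).\qquad∎
$$

**Remark 4.1.** Minimality of $(p_k,w_k)$ entered only through $\Psi_k(p_k,w_k)\le\Psi_k(\tau v_k,0)$. The results of this section therefore hold for any pair that satisfies this inequality and (5). In particular, the one-dimensional problems in Step 2 need not be solved exactly.

### 4.2 Convergence analysis

When each $f_i$ is $L_i$-smooth, put $L_{\max}:=\max_iL_i$ and

$$
c:=\frac{(1-\delta)b\tau}{4},\qquad t_{\min}:=\min\Big\{\frac{2\gamma(1-\sigma)ac_1}{L_{\max}},1\Big\},\qquad\rho:=\sigma t_{\min}c\,\alpha_{\min}.
$$

The constants $c$ and $t_{\min}$ are exactly those of [5].

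**Lemma 4.1.** *Let each $f_i$ be $L_i$-smooth. Then Step 3 terminates, and*

$$
F_i(x^{k+1})\le F_i(x^k)+\rho\,\theta_k,\qquad i\in[m]. \tag{9}
$$

*Proof.* Put $\ell:=r_kac_1$. By (7), $\frac12\|d_k\|^2\le-h_i(d_k)/\ell$. For $0<t\le1$, smoothness and (1) give

$$
F_i(x^k+td_k)-F_i(x^k)\le t\,h_i(d_k)+\frac{L_{\max}t^2}{2}\|d_k\|^2\le t\Big(1-\frac{L_{\max}t}{\ell}\Big)h_i(d_k).
$$

Thus (6) holds as soon as $t\le(1-\sigma)\ell/L_{\max}$, and so

$$
t_k\ge\min\{1,\gamma(1-\sigma)\ell/L_{\max}\}\ge r_kt_{\min}/2.
$$

Now (6) and (7) yield

$$
F_i(x^{k+1})-F_i(x^k)\le\sigma\cdot\frac{r_kt_{\min}}{2}\cdot\frac{ab\tau}{2r_k}\,\theta_k=\rho\,\theta_k.\qquad∎
$$

**Remark 4.2.** For $k\ge1$, our stepsize bound is half that of [5, Lemma 5.1]. Nothing is lost in (9), because the coefficient of $\theta_k$ in (7) is $2c\alpha_{\min}$ instead of $c\alpha_{\min}$.

The first iteration does need separate treatment. Take $m=n=1$, $f_1(x)=x^2/2$, $g_1=0$, $\alpha_{\min}=\alpha_{\max}=1$, $P_0=c_3$ and $x^0\ne0$. Then (6) forces $t_0\le2(1-\sigma)c_3$, which is less than $t_{\min}$ when $c_3$ is small.

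As in [5], global convergence is stated under a compactness assumption.

**Assumption 1.** The set $\{x:F(x)\preceq F(x^0)\}$ is compact.

**Theorem 4.1.** *Let Assumption 1 hold and let each $f_i$ be $L_i$-smooth. If Algorithm 1 stops, its last iterate is Pareto critical. Otherwise $\{x^k\}$ has an accumulation point, and all its accumulation points are Pareto critical.*

*Proof.* Suppose first that the sequence is infinite. By (9), it stays in the set of Assumption 1, so it has accumulation points. Let $x^*$ be any of them. Monotonicity and lower semicontinuity give $F(x^*)\preceq F(x^k)$ for all $k$. Hence $x^*\in\operatorname{dom}F$, and summing (9) shows that $\theta_k\to0$. If instead the algorithm stops at $x^k$, put $x^*:=x^k$ and note that $\theta_k=0$.

Define

$$
H_i(x,y):=h_i(x;y-x)+\frac{c_4\alpha_{\max}}{2}\|y-x\|^2.
$$

Take $v=y-x^k$ in (3) and use $\sum_i\tilde\lambda_i^k/\tilde\alpha_i^k\ge1/\alpha_{\max}$. For every $y$ and every $\eta\ge0$, we obtain

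$$
\max_{i\in[m]}H_i(x^k,y)\le-\eta\quad\Longrightarrow\quad\theta_k\le\sum_{i\in[m]}\frac{\tilde\lambda_i^k}{\tilde\alpha_i^k}H_i(x^k,y)\le-\frac{\eta}{\alpha_{\max}}. \tag{10}
$$

Suppose that some $d$ satisfies $F_i'(x^*;d)<0$ for all $i$. Since $H_i(x^*,x^*+td)/t\to F_i'(x^*;d)$ as $t\downarrow0$, there are $y=x^*+td$ and $\eta>0$ with $H_i(x^*,y)<-\eta$ for all $i$.

For this fixed $y$, the function $H_i(\cdot,y)$ is a continuous function minus $g_i\circ A$, so it is upper semicontinuous. By (10), $\theta_k\le-\eta/\alpha_{\max}$ whenever $x^k$ lies in a certain neighborhood of $x^*$. In both cases, this contradicts the first paragraph. ∎

The rate is measured by the merit function of [13, 14],

$$
u_0(x):=\sup_{y\in\mathbb R^n}\min_{i\in[m]}\{F_i(x)-F_i(y)\}.
$$

The global error bound of [5] requires $u_0(x)\le-\kappa\theta_\epsilon(x)$ at every $x$, for some $\kappa>0$. We need it only at the iterates, where it reads

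$$
u_0(x^k)\le-\kappa\,\theta_k. \tag{11}
$$

**Theorem 4.2.** *Let each $f_i$ be $L_i$-smooth and let (11) hold. Then every step of Algorithm 1, including the first, satisfies*

$$
u_0(x^{k+1})\le\Big(1-\frac{\sigma t_{\min}c\,\alpha_{\min}}{\kappa}\Big)u_0(x^k).
$$

*Proof.* Subtract $F_i(y)$ from both sides of (9), then take the minimum over $i$ and the supremum over $y$. Together with (11), this gives

$$
u_0(x^{k+1})\le u_0(x^k)+\rho\,\theta_k\le(1-\rho/\kappa)\,u_0(x^k).\qquad∎
$$

**Remark 4.3.** Implication (10) also yields the error bound for strongly convex problems. Let each $f_i$ be $\mu_i$-strongly convex, and put $\omega:=\min\{1,\min_i\mu_i/(c_4\alpha_{\max})\}$. For any $y$ with $\eta:=\min_i\{F_i(x^k)-F_i(y)\}\ge0$, (1) gives

$$
H_i\big(x^k,x^k+\omega(y-x^k)\big)\le\omega\Big(h_i(x^k;y-x^k)+\frac{\mu_i}{2}\|y-x^k\|^2\Big)\le\omega\big(F_i(y)-F_i(x^k)\big)\le-\omega\eta.
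$$

By (10), $\eta\le-\alpha_{\max}\theta_k/\omega$. Hence (11) holds with $\kappa=\alpha_{\max}/\omega$, the constant of [5, Proposition 5.3].

## 5 Conclusions

The global and linear convergence of the inexact subspace method of Chen and Yang both follow from the descent estimate (9). That estimate needs only convexity, one trial point in the subspace model and the usual backtracking argument. Working with the computed model value $\theta_k$ removes all comparisons between exact and inexact directions, and it leaves the contraction factor unchanged. The proof also shows that the second subspace direction may be arbitrary and that the one-dimensional subproblems may be solved approximately.

## References

1. Bonettini, S., Loris, I., Porta, F., Prato, M.: Variable metric inexact line-search-based methods for nonsmooth optimization. SIAM J. Optim. 26, 891–921 (2016)
2. Chen, J., Tang, L., Yang, X.: Barzilai–Borwein proximal gradient methods for multiobjective composite optimization problems with improved linear convergence. arXiv:2306.09797 (2023)
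3. Chen, J., Tang, L., Yang, X.: A subspace minimization Barzilai–Borwein method for multiobjective optimization problems. arXiv:2405.07996 (2024)
4. Chen, J., Yang, X.: Preconditioned proximal gradient methods with conjugate momentum: a subspace perspective. arXiv:2603.16573 (2026)
5. Chen, J., Yang, X.: Second-order methods for multiobjective composite optimization: preconditioning strategies, subspace variants and inexact solutions. arXiv:2606.26792 (2026)
6. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM, Philadelphia (2000)
7. Dennis, J.E., Moré, J.J.: A characterization of superlinear convergence and its application to quasi-Newton methods. Math. Comp. 28, 549–560 (1974)
8. Dontchev, A.L.: Generalizations of the Dennis–Moré theorem. SIAM J. Optim. 22, 821–830 (2012)
9. Fan, Z., Tang, L., Yang, X.: An inexact proximal gradient method for composite multiobjective optimization with absolute and relative stopping criteria. arXiv:2611.22361 (2026)
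10. Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. 51, 479–494 (2000)
11. Lee, C.-p., Wright, S.J.: Inexact successive quadratic approximation for regularized optimization. Comput. Optim. Appl. 72, 641–674 (2019)
12. Tanabe, H., Fukuda, E.H., Yamashita, N.: Proximal gradient methods for multiobjective optimization and their applications. Comput. Optim. Appl. 72, 339–361 (2019)
13. Tanabe, H., Fukuda, E.H., Yamashita, N.: Convergence rates analysis of a multiobjective proximal gradient method. Optim. Lett. 17, 333–350 (2023)
14. Tanabe, H., Fukuda, E.H., Yamashita, N.: New merit functions for multiobjective optimization and their properties. arXiv:2010.09333 (2020)
15. Tseng, P., Yun, S.: A coordinate gradient descent method for nonsmooth separable minimization. Math. Program. 117, 387–423 (2009)
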